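# Scallops in the Correlation Bounds for Bivariate Poisson Random Vectors: Persistence, Size, and Limit Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extreme correlations of Poisson random variables with means $\lambda$ and $k\lambda$ approach $\pm1$ along curves that Shin and Pasupathy (2010) observed to be scalloped. We ask whether the scallops die out as $\lambda\to\infty$, and how fast. Apart from the constant upper curve at $k=1$, every curve has infinitely many local extrema, and the size of its scallops depends on the arithmetic of $\sqrt k$. We write the extreme covariance as an explicit linear function of $\lambda$ plus a remainder. If $\sqrt k$ is rational, the remainder approaches a nonconstant periodic function. If $\sqrt k$ is irrational with irrationality exponent $\mu$, the remainder tends to zero with sharp exponent $5/(4\mu)$. For rational $k$ that is not the square of a rational, its amplitude has exact order $\lambda^{-5/8}$. When the means are drawn from a dilated density, the normalized remainder has a limit law that is independent of the density and has tail index $4/5$.

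*Key words:* multivariate distribution; correlation bounds; Wasserstein distance; Diophantine approximation; random lattice

## 1. Introduction

Poisson random variables with means $\lambda$ and $k\lambda$, $0<k\le1$, can attain only the correlations in an interval $[\rho^-(\lambda,k\lambda),\rho^+(\lambda,k\lambda)]$. Shin and Pasupathy (2010) plotted its endpoints against $\lambda$ while designing TREx, a generator that covers the whole interval. They proved that the endpoints tend to $\pm1$, and remarked that the plots consist of "scallops."

In this paper we ask what becomes of the scallops for large $\lambda$. There are three parts to the question: (i) whether the curves eventually become monotone; (ii) how large the scallops are for a fixed ratio $k$; and (iii) how large they are for a randomly chosen pair of means.

### 1.1. Existing Results

**1.1.1. Correlation Bounds.** Common and antithetic inversion attain the two bounds (Whitt 1976). An early study of the Poisson case is Griffiths et al. (1979). Kong and Lund (2023) observed numerically that $\rho^-(\lambda,\lambda)$ is not monotone for some $\lambda\le3$. Huber and Marić (2014) proved nonmonotonicity for geometric marginals. We know of no earlier result on the size or persistence of the Poisson scallops.

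**1.1.2. Lattice Effects in Normal Approximation.** The closest asymptotic result is that of Rio (2011), who found the limiting Wasserstein distance between a lattice sum and its normal approximation. The limit combines a skewness term with a uniform rounding error. With the triangle inequality, it gives $1-|\rho^\pm|=O(1/\lambda)$. Our problem has two rounding errors driven by one random number, and the scallops are their covariance.

Diophantine conditions govern central limit errors in Bobkov (2018). Limit laws on spaces of lattices occur for Edgeworth errors in Dolgopyat and Fernando (2023), and for toral discrepancies in Dolgopyat and Fayad (2014). Our treatment of (iii) follows their general scheme. The use of sawtooth series and rational slopes comes from lattice point counting (Huxley 1996).

### 1.2. Contributions

The constant curve $\rho^+(\lambda,\lambda)=1$ is excluded throughout.

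1. We expand the extreme covariance as a linear function plus a series of damped oscillations indexed by fractions, with an error bound (Proposition 1).
2. We show that $\lambda(1-|\rho^\pm|)$ converges exactly when $\sqrt k$ is irrational, and we find the sharp exponent of convergence (Propositions 2 and 3).
3. We prove that no curve is eventually monotone (Proposition 4).
4. We identify the limit law of the remainder for means drawn from a dilated density (Proposition 5).
5. For irrational $\sqrt k$, we obtain the asymptotically best intercept for the initial guess in TREx (Proposition 7).

### 1.3. Organization

Section 2 describes the scallops, §3 applies the results to TREx, and §4 concludes. Proofs of Propositions 1–5 are in the Supplement.

## 2. Structure of the Scallops

Put $\theta=\sqrt k$ for the upper curve and $\theta=-\sqrt k$ for the lower curve, so that $\theta\in\Theta=[-1,0)\cup(0,1)$. Let $F_\lambda$ be the Poisson cdf. Let $Z$ be standard normal, with cdf $\Phi$ and density $\varphi$. The extremal pair, its covariance, and its correlation are

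$$X=F_\lambda^{-1}(\Phi(Z)),\quad Y=F_{k\lambda}^{-1}(\Phi(\operatorname{sign}(\theta)Z)),\quad h_\theta(\lambda)=\operatorname{Cov}(X,Y),\quad \rho_\theta(\lambda)=\frac{h_\theta(\lambda)}{|\theta|\lambda}.$$

**Definition 1.** The *scallop remainder* is

$$R_\theta(\lambda)=h_\theta(\lambda)-\theta\lambda+\beta(\theta),\qquad \beta(\theta)=\frac{5\theta^2-4\theta+5}{72\,\theta}.$$

Thus

$$1-|\rho_\theta(\lambda)|=\frac{\beta(\theta)-R_\theta(\lambda)}{\theta\lambda}.\tag{1}$$

For $\theta>0$, the squared quadratic Wasserstein distance between the two Poisson laws is $(1-k)^2\lambda^2+(1-\theta)^2\lambda+2\beta(\theta)-2R_\theta(\lambda)$. Our results therefore also describe that distance.

Write $e(x)=\exp(2\pi ix)$. For integers $m\ne0$ and $n\ge1$, put $D_{mn}=1+2\pi i(n-m)/3$ and, using the principal square root,

$$\sigma_{mn}(\lambda)=\frac{e\big((m-n\theta^2)\lambda+(m-n)/3\big)}{2\pi^2mn\sqrt{D_{mn}}}\exp\left(-\frac{2\pi^2\lambda(m-n\theta)^2}{D_{mn}}\right).\tag{2}$$

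Let $Q(u)$ be the least denominator of a fraction within distance $u$ of $\theta$, and let

$$\mathcal E(u)=uQ(u)^{-3/2}+u^{3/2}.$$

**Proposition 1.** *As $\lambda\to\infty$, uniformly for $\theta$ in compact subsets of $\Theta$,*

$$R_\theta(\lambda)=\operatorname{Re}\sum_{n\ge1}\sum_{m\ne0}\sigma_{mn}(\lambda)+O\big(\mathcal E(\lambda^{-9/20})\big).$$

*The series converges absolutely.*

Three features of (2) explain the results that follow.

- A fraction $m/n$ near $\theta$ contributes an oscillation of size about $n^{-5/2}$, which survives until $\lambda$ is about $|m/n-\theta|^{-2}$.
- The oscillation is undamped exactly when $m/n=\theta$.
- For typical $\theta$, the smallest surviving denominator is about $\lambda^{1/4}$. This is the source of the exponent $5/8$.

**Proposition 2.** *If $\theta=p/q\in\Theta$ in lowest terms, with $q\ge1$, then $R_\theta(\lambda)=\Pi(\lambda)+O(\lambda^{-9/20})$, where*

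$$\Pi(\lambda)=\frac1{2\pi^2pq}\operatorname{Re}\sum_{l\ge1}\frac{e\big(l(q-p)(p\lambda/q-1/3)\big)}{l^2\sqrt{1+2\pi il(q-p)/3}}$$

*is nonconstant with least period $q/|p(q-p)|$. If $\theta$ is irrational, then $R_\theta(\lambda)\to0$. Hence $\lambda(1-|\rho_\theta(\lambda)|)$ converges if and only if $\sqrt k$ is irrational.*

The *irrationality exponent* $\mu\in[2,\infty]$ of an irrational $\theta$ is the supremum of those $r$ for which $|\theta-p/q|\le q^{-r}$ has infinitely many solutions. It equals $2$ for almost every $\theta$. We call $\theta$ *badly approximable* if $|\theta-p/q|\ge cq^{-2}$ for some $c>0$ and all fractions $p/q$. Every quadratic irrational has this property. Put

$$\nu=\theta(1-\theta),\qquad T=1/|\nu|.$$

**Proposition 3.** *Let $\theta\in\Theta$ be irrational with irrationality exponent $\mu$. Then*

$$\limsup_{\lambda\to\infty}\frac{\log|R_\theta(\lambda)|}{\log\lambda}=-\frac5{4\mu}.$$

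*If $\theta$ is badly approximable, there are $c,C>0$ such that, for all large $\Lambda$,*

$$c\Lambda^{-5/8}\le\max_{\Lambda\le\lambda\le\Lambda+T}|R_\theta(\lambda)|\le C\Lambda^{-5/8}.$$

Shin and Pasupathy tested the ratios $k=0.05,0.10,\dots,1$. Of these, $0.25$ and $1$ fall in the periodic case. The other eighteen have amplitude of exact order $\lambda^{-5/8}$.

**Proposition 4.** *For every $\theta\in\Theta$, the curve $\rho_\theta$ has arbitrarily large local maximizers and local minimizers. If $\theta$ is badly approximable, there is $c>0$ such that, for all large $\Lambda$, the interval $[\Lambda,\Lambda+T]$ cannot be divided into fewer than $c\Lambda^{1/4}$ intervals on which $\rho_\theta$ is monotone.*

So in the badly approximable case, turning points become more frequent as the scallops shrink.

We turn to random instances. Let $\mathcal L$ be a planar lattice of covolume one, drawn from the invariant (Haar) probability measure. A nonzero lattice vector is *primitive* if it is not an integer multiple of a shorter one. Attach independent uniform variables $U_v$ on $[0,1]$ to the primitive vectors $v=(x,y)$ with $y>0$, and define

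$$W=\sum_v g(v)\Psi(U_v),\qquad g(x,y)=y^{-5/2}\exp\Big(-\frac{x^2}{2y^2}\Big),\qquad \Psi(u)=\sum_{l\ge1}\frac{\cos(2\pi lu-\pi/4)}{l^{5/2}}.$$

The series converges absolutely because $g(v)\le C|v|^{-5/2}$. Put

$$\kappa(\theta)=\frac{1-\theta}3,\qquad K(\theta)=\frac{2\kappa(\theta)^{3/4}}{(2\pi)^{5/2}\,\theta}.$$

**Proposition 5.** *Let $(\xi,\vartheta)$ have any Lebesgue density on $(0,\infty)\times\Theta$, and let $\lambda=s\xi$. As $s\to\infty$,*

$$\frac{\lambda^{5/8}R_\vartheta(\lambda)}{K(\vartheta)}\ \Longrightarrow\ W.$$

*Moreover, with $U$ uniform on $[0,1]$,*

$$\Pr(|W|>t)\sim\frac3{\pi^2}\sqrt{\frac{5\pi}2}\;\mathrm E|\Psi(U)|^{4/5}\;t^{-4/5}\qquad(t\to\infty).$$

In particular, $\mathrm E|W|=\infty$.

## 3. Consequences for the TREx Preprocessing Step

Given a target correlation $\rho\ne0$, TREx takes $\theta=\operatorname{sign}(\rho)\sqrt k$. It generates an extremal pair with means $x$ and $kx$, and adds independent Poisson variables to bring the means up to $\lambda$ and $k\lambda$. The resulting correlation is $h_\theta(x)/(|\theta|\lambda)$. The preprocessing step searches for the $x$ that makes this equal to $\rho$.

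### 3.1. Uniqueness of the Root

Shin and Pasupathy left the strict monotonicity of $h_\theta$ unproved. In contrast to Proposition 4, it holds. The argument is the familiar one for subadditivity of the squared Wasserstein distance (Bickel and Freedman 1981).

**Proposition 6.** *The function $|h_\theta|$ is strictly increasing.*

*Proof.* Add independent extremal pairs with parameters $x$ and $y$. The sum has Poisson marginals with means $x+y$ and $k(x+y)$, and covariance $h_\theta(x)+h_\theta(y)$. Extremality gives $|h_\theta(x+y)|\ge|h_\theta(x)|+|h_\theta(y)|$. Finally, $h_\theta(y)\neq0$ because every term of Hoeffding's formula $\sum_{i,j\ge0}\operatorname{Cov}(1_{X>i},1_{Y>j})$ is nonzero and has the sign of $\theta$. □

### 3.2. Initial Guess

TREx starts its search from a linear approximation with a heuristic intercept. Definition 1 suggests

$$x_0=|\rho|\lambda+\beta(\theta)/\theta .$$

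**Proposition 7.** *Fix $0<|\rho|<1$ and $k$, with $\theta\in\Theta$. For large $\lambda$, TREx run at $x_0$ without any search has exact marginals and correlation $\rho+R_\theta(x_0)/(|\theta|\lambda)$.*

*(i) If $\theta$ is irrational, the error is $o(1/\lambda)$. Any other constant in place of $\beta(\theta)/\theta$ gives an error of exact order $1/\lambda$.*

*(ii) If $\theta$ is badly approximable, the error is $O(\lambda^{-13/8})$ and is not $o(\lambda^{-13/8})$.*

*(iii) If $\theta$ is rational, no constant gives an error $o(1/\lambda)$.*

*Proof.* For large $\lambda$ we have $0<x_0<\lambda$, and $\theta x_0-\beta(\theta)=\rho|\theta|\lambda$. Apply Propositions 2 and 3. □

## 4. Summary and Concluding Remarks

The scallops persist on every nonconstant Poisson correlation bound, and their size is set by how well $\sqrt k$ can be approximated by fractions. Our estimates are asymptotic, and we have not computed their implied constants. Two questions remain.

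(i) What happens for other count distributions? Our argument rests on the quadratic term in Lemma 1 below. We expect the same exponents for negative binomial marginals when the corresponding curvature is nonzero, but we have not proved this.

(ii) How many turning points are there? Proposition 4 gives only a lower bound.

## Supplement: Proofs

Constants $c,C>0$ may change from line to line. They are uniform for $\theta$ in a compact subset of $\Theta$, except in §S.3, where $\theta$ is fixed. We drop the subscript $\theta$ and put $L=\log\lambda$.

### S.1. Two Lemmas

The following expansion appears in Giles (2016). We derive it in order to record the range of validity.

**Lemma 1.** *For fixed $C_0$, large $\lambda$, and almost every $|z|\le C_0L$, we have $F_\lambda^{-1}(\Phi(z))=\lfloor A(z)+O(L^C/\lambda)\rfloor$, where*

$$A(z)=\lambda+\sqrt\lambda\,z+\frac{z^2+2}6-\frac{z^3+2z}{72\sqrt\lambda}.$$

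*Proof.* The function $G(a)=\Gamma(a,\lambda)/\Gamma(a)$ increases continuously from $0$ to $1$, and $G(j+1)=F_\lambda(j)$. So $F_\lambda^{-1}(\Phi(z))=\lfloor a\rfloor$ when $G(a)=\Phi(z)$ and $a$ is not an integer.

Let $a=\lambda+t\sqrt\lambda$ with $|t|\le2C_0L$. Define $u$, with the sign of $t$, by $u^2/2=\lambda-a+a\log(a/\lambda)$. The uniform expansion of Temme (1979) gives

$$G(a)=\Phi(u)-\varphi(u)\Big(\frac1{3\sqrt a}+\frac u{12a}+O(L^2\lambda^{-3/2})\Big).$$

Up to errors $O(L^C\lambda^{-3/2})$, Taylor expansion yields

$$u=t-\frac{t^2}{6\sqrt\lambda}+\frac{5t^3}{72\lambda},\qquad \Phi^{-1}(G(a))=u-\frac1{3\sqrt a}-\frac u{36a}=t-\frac{t^2+2}{6\sqrt\lambda}+\frac{5t^3+10t}{72\lambda}.$$

By monotonicity, this range of $t$ covers $|z|\le C_0L$. Setting the last expression equal to $z$ and solving for $t$ gives the claim. □

Let $\mathcal F(u)$ be the set of integer pairs $(m,n)$ with $n\ge1$ and $|m/n-\theta|\le u$.

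**Lemma 2.** *For $u>0$,*

$$\text{(i)}\ \sum_{\mathcal F(u)}n^{-5/2}\le C\big(Q(u)^{-5/2}+u^{5/4}\big),\qquad \text{(ii)}\ \sum_{\mathcal F(u)}n^{-5/2}\min(1,nu)\le C\mathcal E(u).$$

*Proof.* Summing over the multiples of a reduced pair costs a factor of at most $\sum_l l^{-3/2}$, so we may restrict to reduced fractions. Those with denominators in $[H,2H)$ are at least $1/(4H^2)$ apart. At most $1+8H^2u$ of them therefore lie within $u$ of $\theta$. Sum over $H=2^jQ$, $j\ge0$, where $Q=Q(u)$.

For (i), this gives $C(Q^{-5/2}+uQ^{-1/2})$. Considering separately the cases $Q^2u\le1$ and $Q^2u>1$ shows that $uQ^{-1/2}\le Q^{-5/2}+u^{5/4}$.

For (ii), it gives $Cu\sum_HH^{-3/2}+Cu\sum_HH^{-1/2}\min(1,Hu)\le C(uQ^{-3/2}+u^{3/2})$. □

### S.2. Proof of Proposition 1

**Step 1: Reduction to two rounding errors.** The polynomial that Lemma 1 assigns to $Y$ is

$$B(z)=\theta^2\lambda+\theta\sqrt\lambda\,z+\frac{z^2+2}6-\frac{z^3+2z}{72\,\theta\sqrt\lambda}.$$

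Fix a smooth even function $\chi$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Put $\varphi_L(z)=\chi(z/L)\varphi(z)$ and $\langle f\rangle=\int f\varphi_L$.

On $|z|\le2L$, both $|A'|$ and $|B'|$ have order $\sqrt\lambda$. Splitting this range into intervals over which $A$, or $B$, changes by one shows that

$$\langle f(A)\rangle+\langle f(B)\rangle\le C\int_0^1f\qquad\text{for 1-periodic }f\ge0.\tag{3}$$

Let $\Delta=\theta(X-\lambda)-(Y-\theta^2\lambda)$, so that $\mathrm E\Delta^2=2\theta^2\lambda-2\theta h(\lambda)$. Replacing $X,Y$ by $\lfloor A\rfloor,\lfloor B\rfloor$ turns $\Delta$ into

$$\tilde\Delta=P-\theta\psi(A)+\psi(B),$$

where $\psi(x)=x-\lfloor x\rfloor-\tfrac12$ and

$$P(z)=(\theta-1)\frac{z^2-1}6-\Big(\theta-\frac1\theta\Big)\frac{z^3+2z}{72\sqrt\lambda}.$$

On $|z|\le2L$, both $\Delta$ and $\tilde\Delta$ are $O(L^2)$. By Lemma 1 and (3), they differ on a set of $\varphi_L$-measure $O(L^C/\lambda)$. The region $|Z|>L$ is negligible by Cauchy–Schwarz, since $\mathrm E\Delta^4=O(\lambda^2)$. Hence $\mathrm E\Delta^2=\langle\tilde\Delta^2\rangle+O(L^C/\lambda)$.

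By parity, $\langle P^2\rangle=(1-\theta)^2/18+O(1/\lambda)$. The functions $\psi$ and $\psi^2-1/12$ are periodic with mean zero, so they have bounded periodic second antiderivatives. Two integrations by parts, each gaining a factor $\lambda^{-1/2}$, give

$$\langle P\psi(A)\rangle=O(1/\lambda),\qquad\langle\psi(A)^2\rangle=1/12+O(1/\lambda),$$

and likewise for $B$. Since $(1-\theta)^2/18+(1+\theta^2)/12=2\theta\beta(\theta)$, we obtain

$$R(\lambda)=\langle\psi(A)\psi(B)\rangle+O(L^C/\lambda).$$

**Step 2: Fourier expansion.** Truncating $\psi(x)=-\sum_{m\ne0}e(mx)/(2\pi im)$ at $|m|\le\lambda^2$ causes an $L^2[0,1]$ error $O(1/\lambda)$. By (3) and Cauchy–Schwarz,

$$R(\lambda)=\operatorname{Re}\sum_{1\le n,|m|\le\lambda^2}\frac{\langle e(mA-nB)\rangle}{2\pi^2mn}+O(L^C/\lambda).\tag{4}$$

Write $mA-nB=f(z)+\gamma(z^3+2z)$, where

$$f(z)=(m-n\theta^2)\lambda+(m-n\theta)\sqrt\lambda\,z+(m-n)\frac{z^2+2}6,\qquad\gamma=-\frac{m-n/\theta}{72\sqrt\lambda}.$$

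A Gaussian integral gives $\mathrm E\,e(f(Z))=2\pi^2mn\,\sigma_{mn}(\lambda)$. Also,

$$|\sigma_{mn}(\lambda)|=\frac{\exp\big(-2\pi^2\lambda(m-n\theta)^2/|D_{mn}|^2\big)}{2\pi^2|mn||D_{mn}|^{1/2}}.\tag{5}$$

The sum of $|mn|^{-1}|D_{mn}|^{-1/2}$ over $m$ is $O(n^{-3/2}\log 2n)$. This proves absolute convergence.

Put $w=\lambda^{-9/20}$, and call a pair *resonant* if it lies in $\mathcal F(w)$.

**Step 3: Nonresonant pairs.** Let $N=\max(|m|,n)$. For a nonresonant pair,

$$\alpha:=|m-n\theta|\sqrt\lambda\ge N\lambda^{1/20}/2.$$

On $|z|\le2L$, the first derivative of $mA-nB$ has modulus at least $\alpha/2$, and its higher derivatives are $O(N)=O(\alpha)$. Repeated integration by parts gives $\langle e(mA-nB)\rangle=O(\alpha^{-r})$ for every fixed $r$. Taking $r=40$, these pairs contribute $O(L^2\lambda^{-2})$ to (4). By (5) and $|D_{mn}|\le CN$, the nonresonant terms $\sigma_{mn}$ have absolute sum $O(\exp(-c\lambda^{1/10}))$.

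**Step 4: Resonant pairs.** Here $|m|$, $n-m$, and $|D_{mn}|$ all have order $n$, because $\theta$ is bounded away from $0$ and $1$.

We use van der Corput's lemma (Stein 1993, Chapter VIII). If a smooth real phase $H$ has $|H''|\ge b$ on an interval, then on that interval

$$\Big|\int e(H)\,a\Big|\le Cb^{-1/2}\Big(\sup|a|+\int|a'|\Big).$$

For $n\le\sqrt\lambda$, take $H=f$ and $a=\varphi_L\,e(\gamma(z^3+2z))-\varphi$. The supremum and total variation of $a$ are $O(n/\sqrt\lambda)$. For $n>\sqrt\lambda$, the second derivative of $mA-nB$ has order $n$ on $|z|\le2L$, so $\langle e(mA-nB)\rangle$ and $\mathrm E\,e(f(Z))$ are each $O(n^{-1/2})$. In both cases,

$$\left|\frac{\langle e(mA-nB)\rangle}{2\pi^2mn}-\sigma_{mn}(\lambda)\right|\le Cn^{-5/2}\min(1,nw).$$

The same bound holds for $|\sigma_{mn}|$ itself at resonant pairs outside the range of (4). Lemma 2(ii) bounds the total by $C\mathcal E(w)$. Since $L^C/\lambda=O(w^{3/2})$, the proof is complete. □

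### S.3. Proofs of Propositions 2–4

Let $\Lambda$ be large and $w=\Lambda^{-9/20}$. The function $\mathcal E$ is nondecreasing, and (5) is nonincreasing in $\lambda$. Proposition 1 and Step 3 therefore give

$$R(\lambda)=\operatorname{Re}\sum_{\mathcal F(w)}\sigma_{mn}(\lambda)+O(\mathcal E(w))\qquad(\lambda\ge\Lambda).\tag{6}$$

On $\mathcal F(w)$, equation (5) gives

$$|\sigma_{mn}(\lambda)|\le Cn^{-5/2}\exp\big(-c\Lambda(m/n-\theta)^2\big).\tag{7}$$

Both estimates are uniform for $\theta$ in compact subsets of $\Theta$. Group the pairs by the integer part of $\sqrt\Lambda\,|m/n-\theta|$ and apply Lemma 2(i). This yields

$$\sup_{\lambda\ge\Lambda}|R(\lambda)|\le C\sum_{j\ge1}\exp(-cj^2)\,Q(j\Lambda^{-1/2})^{-5/2}+C\Lambda^{-5/8}+C\mathcal E(w).\tag{8}$$

For lower bounds, we extract one Fourier coefficient. Since $m-n\theta^2=n\nu+(m-n\theta)$,

$$\sigma_{mn}(\Lambda+t)=\sigma_{mn}(\Lambda)\,e(n\nu t)\exp(t\zeta),\qquad\zeta=2\pi i(m-n\theta)-\frac{2\pi^2(m-n\theta)^2}{D_{mn}}.$$

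On $\mathcal F(w)$ we have $\operatorname{Re}\zeta\le0$ and $|\zeta|\le Cnw$. Thus $|\exp(t\zeta)-1|\le C\min(1,nw)$ for $0\le t\le T$. By Lemma 2(ii),

$$R(\Lambda+t)=\operatorname{Re}\sum_{\mathcal F(w)}\sigma_{mn}(\Lambda)\,e(n\nu t)+O(\mathcal E(w))\qquad(0\le t\le T).$$

Suppose that $|\theta-p/q|\le\Lambda^{-1/2}$ and $q<1/(2w)$. Then $(p,q)$ is the only pair in $\mathcal F(w)$ with $n=q$, and (5) gives $|\sigma_{pq}(\Lambda)|\ge cq^{-5/2}$. By orthogonality,

$$\Big|\frac1T\int_0^TR(\Lambda+t)\,e(-q\nu t)\,dt\Big|\ge cq^{-5/2}-C\mathcal E(w).\tag{9}$$

**Proof of Proposition 2.** Let $\theta=p/q$, and use (6) with $\Lambda=\lambda$. The multiples of $(p,q)$ sum to $\Pi(\lambda)$. Every other resonant pair has $|m/n-\theta|\ge1/(nq)$, and hence $nw\ge1/q$. By (7) and Lemma 2(ii), these pairs contribute $O(\mathcal E(w))=O(w)$. The first harmonic of $\Pi$ is nonzero, which determines the least period.

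If $\theta$ is irrational, every term in Proposition 1 tends to zero, and dominated convergence gives $R\to0$. The last assertion follows from (1). □

**Proof of Proposition 3.** *Upper bounds.* Suppose that $|\theta-p/q|\ge cq^{-r}$ for all fractions, where $r\ge2$. Then $Q(u)\ge cu^{-1/r}$, and

$$\mathcal E(w)\le Cw^{1+3/(2r)}+w^{3/2}=o(\Lambda^{-5/(4r)}).$$

By (8), $R(\lambda)=O(\lambda^{-5/(4r)})$. This applies to every $r>\mu$, and to $r=2$ when $\theta$ is badly approximable. When $\mu=\infty$, boundedness of $R$ suffices.

*Lower bounds.* We construct pairs $(\Lambda,q)$ with $q\to\infty$ such that

$$q\le C\Lambda^{1/4},\qquad\max_{[\Lambda,\Lambda+T]}|R|\le Cq^{-5/2},\qquad\Big|\frac1T\int_0^TR(\Lambda+t)\,e(-q\nu t)\,dt\Big|\ge cq^{-5/2}.\tag{10}$$

Take a reduced fraction with $d=|\theta-p/q|\le q^{-2}$ and $q$ large. Put $\Lambda=d^{-2}$, so that $w=d^{9/10}$ and $qw\le d^{2/5}\to0$.

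For $u\ge d$, any other fraction $p'/q'$ within $u$ of $\theta$ satisfies $1/(qq')\le2u$. Hence $Q(u)\ge\min(q,1/(2uq))$. It follows that $Q(jd)\ge q/(2j)$ and that

$$q^{5/2}\mathcal E(w)\le C\big(wq+w^{5/2}q^4+w^{3/2}q^{5/2}\big)\le C\big(d^{2/5}+d^{1/4}+d^{1/10}\big)\to0.$$

Also $\Lambda^{-5/8}\le q^{-5/2}$. Now (8) and (9) give (10).

If in addition $d\le q^{-r}$, then (10) gives

$$\max_{[\Lambda,\Lambda+T]}|R|\ge cq^{-5/2}\ge c\Lambda^{-5/(4r)}.$$

Infinitely many such fractions exist for $r=2$ and for each $r\in(2,\mu)$. This proves the formula for the limit superior.

Finally, let $\theta$ be badly approximable and let $\Lambda$ be any large number. Dirichlet's theorem gives, for each positive integer $H$, a fraction with $q\le H$ and $|\theta-p/q|\le1/(qH)$. Bad approximability forces $q\ge cH$. Taking $H$ of a suitably large order $\Lambda^{1/4}$, we obtain $|\theta-p/q|\le\Lambda^{-1/2}$ with $q$ of order $\Lambda^{1/4}$. The upper bounds with $r=2$, together with (9), give (10) for every large $\Lambda$. □

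**Proof of Proposition 4.** On $[0,T]$, put

$$\tilde R(t)=|\theta|\Lambda\big(\rho_\theta(\Lambda+t)-\operatorname{sign}\theta\big)+\beta(\theta)=R(\Lambda+t)+O(1/\Lambda).$$

This function has the same intervals of monotonicity as $\rho_\theta(\Lambda+\cdot)$.

Let $\theta$ be irrational, and take $(\Lambda,q)$ as in (10). Since $1/\Lambda=o(q^{-5/2})$, the function $\tilde R$ also satisfies the last two bounds of (10). If it is monotone on each of $M$ intervals covering $[0,T]$, its total variation is at most $2M\max|\tilde R|$. Integration by parts gives

$$cq^{-5/2}\le C\,\frac{M}{q}\,q^{-5/2},$$

so $M\ge cq$. This proves the badly approximable assertion. It also shows that $\rho_\theta$ is not eventually monotone for any irrational $\theta$.

Let $\theta$ be rational. As $\Lambda\to\infty$ through multiples of $T$, the function $\tilde R$ tends uniformly to $\Pi$. This limit is nonconstant and satisfies $\Pi(0)=\Pi(T)$, so it is not a limit of monotone functions. Again $\rho_\theta$ is not eventually monotone.

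The curve $\rho_\theta$ is continuous (Shin and Pasupathy 2010, Proposition 1). A continuous function that is monotone on no half-line has local maxima and local minima on every half-line. □

### S.4. Proof of Proposition 5

We use two published facts about planar lattices of covolume one.

- *Equidistribution* (Marklof and Strömbergsson 2010, §5). If $\theta$ is uniform on a fixed interval, then the lattice
$$\mathcal L(\tau,\theta)=\big\{\big(\tau^{1/2}(m-n\theta),\ \tau^{-1/2}n\big):m,n\in\mathbb Z\big\}$$
converges in law to a Haar lattice as $\tau\to\infty$.
- *Mean value formula* (Siegel 1945). For a Haar lattice and measurable $f\ge0$, the expected sum of $f$ over primitive vectors is $(6/\pi^2)\int f$.

**Step 1: Generic lattices.** Call a lattice *generic* if it has no nonzero horizontal vector and the numbers $x^2/y$, over its primitive vectors with $y>0$, are linearly independent over $\mathbb Q$.

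Almost every lattice is generic. The first condition is clear. A failure of the second gives a relation

$$\sum_il_i\frac{(a_{11}m_i+a_{12}n_i)^2}{a_{21}m_i+a_{22}n_i}=0,$$

where $(a_{ij})\in SL_2(\mathbb R)$ generates the lattice, the $l_i$ are nonzero integers, and the integer vectors $(m_i,n_i)$ are pairwise nonparallel. Where one denominator vanishes, its numerator and the other denominators do not. The left side is therefore a nonzero rational function, and its zero set is null. There are only countably many such relations.

**Step 2: Reduction to a convergent sequence of lattices.** Put $\tau=\sqrt\lambda/\kappa(\vartheta)$. By approximating densities in $L^1$, we may assume that $(\tau/\sqrt s,\vartheta)$ is uniform on a compact rectangle in $(0,\infty)\times\Theta$. Then $\mathcal L(\tau,\vartheta)$ converges in law to a Haar lattice.

Let $V$ be an independent uniform variable on $[0,1]$, and put $\lambda'=\lambda+s^{7/8}V$. Translation is continuous in $L^1$, so the laws of $(\lambda',\vartheta)$ and $(\lambda,\vartheta)$ differ by $o(1)$ in total variation.

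By Skorokhod representation, it suffices to prove the following claim. Take a deterministic sequence $(s,\lambda,\theta)$ from the above range, with $s\to\infty$ and $\mathcal L(\tau,\theta)$ converging to a generic lattice $\mathcal L$. Then $\lambda'^{5/8}R_\theta(\lambda')/K(\theta)$ converges in law to $W$ given $\mathcal L$.

**Step 3: Amplitudes.** Choose bases of $\mathcal L(\tau,\theta)$ that converge to a basis of $\mathcal L$. Each $v=(x,y)\in\mathcal L$ then corresponds to an integer pair $(m,n)$, varying along the sequence. The image of this pair in $\mathcal L(\tau,\theta)$ tends to $v$, and its length is comparable to $|v|$ uniformly in $v$.

Apply (6) at $\lambda'$, with $\Lambda=\lambda$. A pair in $\mathcal F(w)$ has an image of length at most $n(\tau^{1/2}w+\tau^{-1/2})\le Cn\lambda^{-1/5}$. Nonzero vectors have lengths bounded below, so $Q(w)\ge c\lambda^{1/5}$. Hence $\mathcal E(w)=o(\lambda^{-5/8})$.

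By (7), each term of (6) satisfies

$$\lambda'^{5/8}|\sigma_{mn}(\lambda')|\le C|v|^{-5/2}.$$

This bound is summable over $\mathcal L\setminus\{0\}$, so we may pass to the limit term by term.

A fixed $v$ with $y<0$ is eventually absent from (6). A fixed $v$ with $y>0$ is eventually present, and for it

$$n\sim\tau^{1/2}y,\qquad m\sim\theta n,\qquad D_{mn}\sim2\pi i\kappa n,\qquad\frac{2\pi^2\lambda'(m-n\theta)^2}{|D_{mn}|^2}\to\frac{x^2}{2y^2}.$$

Substitution in (2) gives, uniformly in $V$,

$$\frac{\lambda'^{5/8}\operatorname{Re}\sigma_{mn}(\lambda')}{K(\theta)}=g(v)\cos(2\pi\eta_v-\pi/4)+o(1),\tag{11}$$

where

$$\eta_v=\lambda'\omega_v+\frac{m-n}3,\qquad\omega_v=m-n\theta^2+\frac{3(m-n\theta)^2}{2(n-m)}.$$

The part of the phase discarded here is $O(\lambda(m-n\theta)^2/n^3)=O(1/n)$.

For positive integers $l$, we have $\eta_{lv}=l\eta_v$ and $g(lv)=l^{-5/2}g(v)$. Summing (11) over the multiples of a primitive $v$ therefore gives $g(v)\Psi(\eta_v)+o(1)$.

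**Step 4: Phases.** It remains to show that the phases $\eta_{v_i}$ of finitely many distinct primitive vectors with $y_i>0$ become independent and uniform modulo one. Take integers $l_i$, not all zero, and put $\Omega=\sum l_i\omega_{v_i}$. Averaging over $V$ gives

$$\Big|\mathrm E\,e\Big(\sum l_i\eta_{v_i}\Big)\Big|\le\frac1{\pi s^{7/8}|\Omega|}.$$

With $(m^*,n^*)=\sum l_i(m_i,n_i)$,

$$\Omega=n^*\nu+(m^*-n^*\theta)+\frac{\tau^{-3/2}}{2\kappa}\Big(\sum l_i\frac{x_i^2}{y_i}+o(1)\Big),\qquad m^*-n^*\theta=O(\tau^{-1/2}).$$

If $n^*\ne0$, then $|\Omega|\ge|\nu|-o(1)$. If $n^*=0$, then for large $s$ the integer $m^*$ vanishes as well, and genericity gives $|\Omega|\ge c\tau^{-3/2}\ge cs^{-3/4}$. In both cases $s^{7/8}|\Omega|\to\infty$. Weyl's criterion completes the proof of convergence in law.

**Step 5: The tail.** Substituting $x=yz$ shows that

$$\operatorname{area}\{g>t\}=\tfrac12\sqrt{5\pi/2}\;t^{-4/5}.$$

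Choose $b$ so large that $g(v)\ge b$ implies $|v|<1$. Split $W=W_1+W_2$ according as $g(v)\ge b$ or $g(v)<b$.

A lattice of covolume one has at most one primitive vector with $y>0$ and $|v|<1$. Thus $W_1$ has at most one term. For $t\ge b\max|\Psi|$, Siegel's formula gives

$$\Pr(|W_1|>t)=\frac3{\pi^2}\sqrt{\frac{5\pi}2}\;\mathrm E|\Psi(U)|^{4/5}\,t^{-4/5}.$$

It also gives $\mathrm E|W_2|\le C\int_0^bt^{-4/5}\,dt<\infty$. Hence $\Pr(|W_2|>\delta t)=O(1/t)$ for every fixed $\delta>0$, and $W$ has the same tail asymptotics as $W_1$. □

## References

Bickel, P. J., D. A. Freedman. 1981. Some asymptotic theory for the bootstrap. *Ann. Statist.* **9** 1196–1217.

Bobkov, S. G. 2018. Central limit theorem and Diophantine approximations. *J. Theoret. Probab.* **31** 2390–2411.

Dolgopyat, D., B. Fayad. 2014. Deviations of ergodic sums for toral translations I. Convex bodies. *Geom. Funct. Anal.* **24** 85–115.

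Dolgopyat, D., K. Fernando. 2023. An error term in the central limit theorem for sums of discrete random variables. *Internat. Math. Res. Notices.*

Giles, M. B. 2016. Algorithm 955: Approximation of the inverse Poisson cumulative distribution function. *ACM Trans. Math. Software* **42**(1), Article 7.

Griffiths, R. C., R. K. Milne, R. Wood. 1979. Aspects of correlation in bivariate Poisson distributions and processes. *Austral. J. Statist.* **21** 238–255.

Huber, M., N. Marić. 2014. Minimum correlation for any bivariate geometric distribution. arXiv:1406.1779.

Huxley, M. N. 1996. *Area, Lattice Points, and Exponential Sums.* Oxford University Press.

Kong, J., R. Lund. 2023. Poisson count time series. arXiv:2310.10798.

Marklof, J., A. Strömbergsson. 2010. The distribution of free path lengths in the periodic Lorentz gas and related lattice point problems. *Ann. of Math.* **172** 1949–2033.

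Rio, E. 2011. Asymptotic constants for minimal distance in the central limit theorem. *Electron. Comm. Probab.* **16** 96–103.

Shin, K., R. Pasupathy. 2010. An algorithm for fast generation of bivariate Poisson random vectors. *INFORMS J. Comput.* **22**(1) 81–92.

Siegel, C. L. 1945. A mean value theorem in geometry of numbers. *Ann. of Math.* **46** 340–347.

Stein, E. M. 1993. *Harmonic Analysis.* Princeton University Press.

Temme, N. M. 1979. The asymptotic expansion of the incomplete gamma functions. *SIAM J. Math. Anal.* **10** 757–766.

Whitt, W. 1976. Bivariate distributions with given marginals. *Ann. Statist.* **4** 1280–1289.
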